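# The Price of Positive Definiteness in Assessing the Risks of Large Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liao and Shi (2013) showed that positive definite, factor-based covariance estimators admit a high-confidence level upper bound (H-CLUB) of order $T^{-1/2}$ for portfolios with negligible idiosyncratic risk. We determine how far this can be extended to all fixed portfolios by any covariance estimator. The setting is an i.i.d. Gaussian factor model with $N$ assets and at most $s$ nonzero off-diagonal entries in each row of the idiosyncratic covariance $\Sigma_u$. The estimator must dominate $\kappa\Sigma_u$ with probability tending to one. If $N/T\to\gamma\in(0,\infty)$, $s\to\infty$ and $s^2\log N=o(\sqrt T)$, a relative error of order $T^{-1/2}$ for every fixed portfolio is attainable if and only if $\kappa<2/(2+\sqrt\gamma)$. Below this threshold we find the exact worst-case constant of the H-CLUB, and we approach it without observing the factors. If $T^{1+\delta}\le N\le T^\alpha$ and $1\le s\le T^{1/50}$, the optimal relative error is of order $s\sqrt{\log N/T}$ for every $\kappa\in(0,1)$, and thresholding attains it.

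## 1 Introduction

An estimated volatility matrix $\widehat\Sigma$ is used in two ways. It reports the variance $w'\widehat\Sigma w$ of a portfolio $w$ chosen in advance, and it is passed to an optimizer that searches for portfolios of low variance. The first use calls for a small estimation error that can be assessed from the data. The second calls for eigenvalues bounded away from zero, since otherwise the optimizer finds portfolios that only appear to be safe (El Karoui 2010). With $N$ assets and $T<N$ observations, the sample covariance serves the first purpose but not the second.

Fan, Liao and Shi (2013) used factor analysis to serve both. Their estimators threshold the idiosyncratic covariance, are positive definite, and come with an H-CLUB of order $T^{-1/2}$. Their Assumption 3.6, however, restricts attention to portfolios whose idiosyncratic variance is negligible next to their systematic variance. This excludes every factor-neutral portfolio, however many assets it holds. We ask whether a better estimator can remove the restriction, and at what cost.

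The question concerns the plug-in property of Bickel and Ritov (2003). Fan, Han, Liu and Vickers (2016) extended the H-CLUB to heavy tails, for portfolios whose risk cannot be diversified away. Cai and Zhou (2012) proved that $s\sqrt{\log N/T}$ is the minimax rate for a sparse covariance matrix in operator norm. In that loss the worst portfolio depends on the data, so their bound does not apply to fixed portfolios. Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) bounded the risk or variance of estimators under constraints on their risk or bias; our constraint is on the spectrum. Nonlinear adjustments of sample eigenvalues were developed for other criteria by Ledoit and Wolf (2012) and Menchero, Wang and Orr (2012). Ledoit and Wolf (2017) applied such an adjustment after preconditioning by a factor model, as we do.

We obtain three results in an i.i.d. Gaussian factor model whose idiosyncratic covariance $\Sigma_u$ has row sparsity $s$. Say that an estimator has *floor* $\kappa$ if $\widehat\Sigma\succeq\kappa\Sigma_u$ with probability tending to one.

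First, if $N/T\to\gamma\in(0,\infty)$ and $s\to\infty$, a relative error of order $T^{-1/2}$ for all fixed portfolios forces
$$\kappa<\frac{2}{2+\sqrt\gamma}.$$
It also makes the worst-case H-CLUB at least $\sqrt{V(\kappa,\gamma)}$ times as long as that of the sample covariance, where $V$ is an explicit Marchenko–Pastur integral. This holds even if the factors and loadings are known.

Second, both the threshold and the constant are sharp when $s^2\log N=o(\sqrt T)$. We construct a positive definite estimator whose H-CLUB needs no condition on diversification or gross exposure. It does not use the factors, and it allows $N>T$.

Third, if $T^{1+\delta}\le N\le T^\alpha$ and $1\le s\le T^{1/50}$, every estimator with a positive floor has a relative error of order at least $s\sqrt{\log N/T}$ on some fixed portfolio. In this range the rate of the estimators of Fan, Liao and Shi cannot be improved without giving up the floor.

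Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle A,A'\rangle$ for the trace inner product of two matrices. The matrix $A^\circ$ is $A$ with its diagonal set to zero. Constants $C$ may change from line to line.

## 2 Estimation of Portfolio Risks with an Eigenvalue Floor

### 2.1 The model

Let
$$R_t=Bf_t+u_t,\qquad t\le T,$$
where $f_t\sim\mathcal N(0,I_K)$ and $u_t\sim\mathcal N(0,\Sigma_u)$ are all independent, and $K\ge0$ is fixed and known. Then $\Sigma=BB'+\Sigma_u$. In matrix form the model is $R=BF+U$, where $R$ is $N\times T$. The following assumption is in force throughout.

**Assumption 2.1.** (i) $N/T\to\gamma\in(0,\infty]$, and $N\le T^\alpha$ for a fixed $\alpha$.

(ii) For a fixed $C_0>1$ and an integer $s=s_T\ge1$, the parameter space $\Theta$ consists of all $(B,\Sigma_u)$ such that $\|B\|_{\max}\le C_0$, $B'B\succeq (N/C_0)I_K$, the eigenvalues of $\Sigma_u$ lie in $[C_0^{-1},C_0]$, and each row of $\Sigma_u$ has at most $s$ nonzero off-diagonal entries.

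For a symmetric estimator $\widehat\Sigma$ and a nonrandom $w\ne0$, the relative error is
$$e(w)=\frac{w'(\widehat\Sigma-\Sigma)w}{w'\Sigma w}.$$
It does not depend on the scale of $w$, so all portfolios may be taken to have gross exposure one. We say that $\widehat\Sigma$ has **rate** $r_T$ if
$$\lim_{c\to\infty}\limsup_{T\to\infty}\ \sup_{\Theta}\ \sup_{w\neq0}P\big(|e(w)|>c\,r_T\big)=0 .$$
The supremum over $w$ is outside the probability. We say that $\widehat\Sigma$ has **floor** $\kappa\in(0,1)$ if
$$\inf_\Theta P(\widehat\Sigma\succeq\kappa\Sigma_u)\to1 .$$
A floor ensures that every portfolio, including one chosen from the data, is assigned at least a fraction $\kappa$ of its idiosyncratic variance.

### 2.2 Sample covariance and factor-based estimators

For $S=RR'/T$ we have $1+e(w)\sim\chi^2_T/T$. Thus $S$ has rate $T^{-1/2}$ and asymptotic variance $2$. It has every floor below $(1-\sqrt\gamma)^2$ when $\gamma<1$, and no floor when $\gamma\ge1$.

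Let $J_f$ be the projection of $\mathbb R^T$ on the row space of $F$, and $J_P$ the projection on the $K$ leading right singular vectors of $R$. For either choice of $J$, put $S(J)=R(I-J)R'/T$. Let $\widehat\Sigma_u(J)$ be obtained by hard or soft thresholding of its off-diagonal entries at level $C\{S(J)_{ii}S(J)_{jj}\log N/T\}^{1/2}$, with $C$ sufficiently large. Then
$$S-S(J)+\widehat\Sigma_u(J)\tag{2.1}$$
is the estimator $\widehat\Sigma_f$ when $J=J_f$, and the POET estimator $\widehat\Sigma_P$ of Fan, Liao and Mincheva (2013) when $J=J_P$. The additional term $N^{-1/2}$ in the usual POET threshold is of smaller order here.

### 2.3 The hinge estimator

Let $\gamma<\infty$, and let $X$ follow the Marchenko–Pastur law with ratio $\gamma$, including its atom at zero when $\gamma>1$. It has mean $1$, variance $\gamma$ and upper endpoint $x_+=(1+\sqrt\gamma)^2$. Define $\kappa^*(\gamma)=2/(2+\sqrt\gamma)$ and
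$$V(\kappa,\gamma)=\frac1\gamma\inf\big\{\operatorname{var}f(X):\ f\ge\kappa,\ Ef(X)=1,\ \operatorname{cov}(f(X),X)=\gamma\big\}.\tag{2.2}$$

**Lemma 2.1.** *For $0<\kappa<\kappa^*(\gamma)$, the infimum is attained by the hinge function*
$$f_\kappa(x)=\kappa+(1-\kappa)\frac{(x-t)_+}{E(X-t)_+},\qquad\text{where } t<x_+\text{ solves }\ \frac{E[X(X-t)_+]}{E(X-t)_+}=1+\frac{\gamma}{1-\kappa}.$$
*On this interval $V$ is continuous in $\kappa$ and $V\ge1$, with equality if and only if $\gamma<1$ and $\kappa\le(1-\sqrt\gamma)^2$. Moreover, $V\to\infty$ as $\kappa\uparrow\kappa^*(\gamma)$.*

The estimator uses a smoothed version of $f_\kappa$.

**Lemma 2.2.** *Given $0<\kappa<\kappa^*(\gamma)$ and $\eta>0$, there is a function $g$, polynomial in $1/(1+x)$, such that*
$$\inf_{x\ge0}\{x+g(x)\}>\kappa,\qquad Eg(X)=E[Xg(X)]=0,$$
*and $v=\operatorname{var}(X+g(X))/\gamma$ lies in $[V(\kappa,\gamma),V(\kappa,\gamma)+\eta]$.*

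Suppose that $s^2\log N=o(\sqrt T)$. The construction has three steps.

1. Let $\Omega$ be the matrix $\widehat\Sigma_u(J_P)$ computed from the first $T_1=\lceil sT^{3/4}\sqrt{\log N}\rceil=o(T)$ observations. Replace it by $I$ if it is not positive definite. Let $S_2$ be the sample covariance of the other $n=T-T_1$ observations.

2. Let $W_0$ denote the sample covariance of $\nu=n-K$ independent $\mathcal N(0,I_N)$ vectors. Put
$$g_T(x)=g(x)+\frac{t_T}{1+x},\qquad \Phi(W)=g_T(W)-\frac{\operatorname{tr}g_T(W)}{N}I,$$
where the nonrandom number $t_T$ solves the linear equation
$$E\operatorname{tr}[\Phi(W_0)W_0]=0.\tag{2.3}$$

3. Set
$$\widehat\Sigma_H=S_2+\Omega^{1/2}\,\Phi\big(\Omega^{-1/2}S_2\Omega^{-1/2}\big)\,\Omega^{1/2}.$$

The correction to $S_2$ lifts the small eigenvalues. Equation (2.3) prevents the error in $\Omega$ from affecting the risk of a fixed portfolio to first order.

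## 3 Assessment of the Risk Estimation for All Portfolios

### 3.1 A lower bound for the H-CLUB

**Theorem 3.1.** *Suppose that Assumption 2.1 holds with $s\to\infty$. Let $\widehat\Sigma$ be any estimator, possibly using $F$ and $B$, with floor $\kappa\in(0,1)$ and rate $T^{-1/2}$. Then $\gamma<\infty$ and $\kappa<\kappa^*(\gamma)$. Moreover, for every $c>0$,*
$$\limsup_{T\to\infty}\ \inf_\Theta\ \inf_{w\ne0}P\big(\sqrt T|e(w)|\le c\big)\le P\big(|\mathcal N(0,2V(\kappa,\gamma))|\le c\big).$$

Let $z_{\tau/2}$ be the upper $\tau/2$ quantile of the standard normal law. For such an estimator, a bound $c\,w'\widehat\Sigma w/\sqrt T$ can be an H-CLUB of level $1-\tau$, uniformly over parameters and portfolios, only if
$$c\ge z_{\tau/2}\sqrt{2V(\kappa,\gamma)}.\tag{3.1}$$
The proof uses only factor-neutral portfolios, and it uses the floor only at $\Sigma_u=I$.

**Corollary 3.1.** *Under Assumption 2.1 with $s\to\infty$, no positive definite estimator with rate $T^{-1/2}$ satisfies $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|=o_p(1)$ uniformly over $\Theta$.*

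Indeed, since $\Sigma^{-1}\preceq\Sigma_u^{-1}$, such an estimator would have every floor $\kappa<1$.

### 3.2 H-CLUB for the hinge estimator

Let $\beta(w)=w'\Sigma_uw/w'\Sigma w\in(0,1]$ be the idiosyncratic share of the variance, and define
$$\widehat U_H(\tau)=z_{\tau/2}\sqrt{\frac2T\Big[(w'\widehat\Sigma_Hw)^2+(v-1)(w'\Omega w)^2\Big]}.$$

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $\gamma<\infty$ and $s^2\log N=o(\sqrt T)$. Let $0<\kappa<\kappa^*(\gamma)$, and take $g$ and $v$ from Lemma 2.2. Then $\widehat\Sigma_H$ has floor $\kappa$. Uniformly over $\Theta$ and $w\ne0$,*
$$\frac{\sqrt T\,e(w)}{\sqrt{2\{1+(v-1)\beta(w)^2\}}}\to^d\mathcal N(0,1),$$
*and, for every $\tau\in(0,1)$,*
$$P\big(|w'(\widehat\Sigma_H-\Sigma)w|\le\widehat U_H(\tau)\big)\to1-\tau .$$

Since $v$ can be arbitrarily close to $V(\kappa,\gamma)$, neither the threshold $\kappa^*$ nor the constant in (3.1) can be improved. Both are the same for known and unknown factors. When $\beta(w)\to0$, as in Fan, Liao and Shi (2013), the floor has no asymptotic cost.

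**Example 3.1.** Let $N=T$, so that $S$ has no floor. Then $E(X-2)_+=2/\pi-1/2$ and $E(X-2)_+^2=1-8/(3\pi)$. The hinge with $t=2$ gives $\kappa=(6\pi-16)/(3\pi-4)\approx0.525$ and $V\approx1.60$. This floor therefore lengthens the best H-CLUB for factor-neutral portfolios by about 26%. A floor of $2/3$ rules out the rate $T^{-1/2}$. $\square$

### 3.3 Many more assets than observations

**Theorem 3.3.** *Suppose that Assumption 2.1 holds with $N\ge T^{1+\delta}$ for a fixed $\delta>0$, and that $1\le s\le T^{1/50}$.*

*(i) If an estimator, possibly using $F$ and $B$, has a floor $\kappa\in(0,1)$ and rate $r_T$, then*
$$\liminf_{T\to\infty}\frac{r_T}{s\sqrt{\log N/T}}>0 .$$

*(ii) Both $\widehat\Sigma_f$ and $\widehat\Sigma_P$ have every floor $\kappa\in(0,1)$ and rate $s\sqrt{\log N/T}$.*

**Remark 3.1.** The floor is essential in (i), because $S$ has rate $T^{-1/2}$. Once a floor is imposed, a portfolio fixed in advance can suffer the full rate that Cai and Zhou (2012) established for the worst data-dependent direction. We have not optimized the exponent $1/50$.

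## 4 Conclusions

In the regimes above, keeping the eigenvalues away from zero has a cost once portfolios carry idiosyncratic risk. When $N$ is proportional to $T$, the cost is the factor $\sqrt{V(\kappa,\gamma)}$ in the length of the H-CLUB, and it diverges at $\kappa=2/(2+\sqrt\gamma)$. When $N$ is polynomially larger than $T$, the cost is the factor $s\sqrt{\log N}$ in the rate.

The lower bounds also hold in any larger model containing ours, including models with serial dependence. The upper bounds are proved only for independent Gaussian returns.

## Appendix A. Preliminary Proofs

We use the Marchenko–Pastur theorem and two standard Gaussian bounds. An $N\times T$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt T+O_p(1)$. If the variances are bounded and $\log N=o(T)$, a Gaussian sample covariance has maximal entrywise error at most $C\sqrt{\log N/T}$ with probability tending to one.

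### A.1 Proofs of Lemmas 2.1 and 2.2

The ratio that defines $t$ is continuous on $(-\infty,x_+)$, with limits $1$ and $x_+$ at the two ends. The condition $\kappa<\kappa^*$ is equivalent to $1+\gamma/(1-\kappa)<x_+$. Hence $t$ exists, and $f_\kappa$ satisfies the constraints in (2.2).

Write $f_\kappa=\max(\kappa,l)$ with $l$ affine. Then
$$(y-l(x))^2\ge(f_\kappa(x)-l(x))^2\qquad\text{for all }x\text{ and all }y\ge\kappa.\tag{A.1}$$
The constraints determine $E[f(X)l(X)]$, so (A.1) gives $Ef(X)^2\ge Ef_\kappa(X)^2$ for every feasible $f$.

By the Cauchy–Schwarz inequality $V\ge1$, with equality exactly when $f(X)=X$ is feasible. Taking convex combinations of feasible functions shows that $V$ is convex in $\kappa$, hence continuous on $(0,\kappa^*)$.

Suppose that $V$ stays bounded along a sequence $\kappa\uparrow\kappa^*$. A weak $L^2$ limit $f$ of the minimizers is then feasible at $\kappa^*$, and
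$$E[(f(X)-\kappa^*)(x_+-X)]=(1-\kappa^*)(x_+-1)-\gamma=0.$$
Since $X<x_+$ almost surely, $f(X)=\kappa^*$. This contradicts $Ef(X)=1$ and proves Lemma 2.1.

For Lemma 2.2, choose $\kappa_1\in(\kappa,\kappa^*)$ with $V(\kappa_1,\gamma)<V(\kappa,\gamma)+\eta/2$. Let $g_1(x)=f_{\kappa_1}(x\wedge x_+)-x\wedge x_+$. Then $x+g_1(x)\ge\kappa_1$, and $g_1$ satisfies both moment conditions. As a function of $1/(1+x)$ it extends continuously to $[0,1]$, so it is a uniform limit of polynomials. Since $\operatorname{cov}(X,1/(1+X))<0$, the two moment conditions can be restored by adding vanishing multiples of $1$ and $1/(1+x)$. A sufficiently close approximation has all the required properties. $\square$

### A.2 The factor-based estimators

The next lemma is a special case of known results (Bickel and Levina 2008; Fan, Liao and Mincheva 2013). We include a short proof for our setting.

**Lemma A.1.** *Suppose that $T=O(N)$ and $\log N=o(T)$. For $J\in\{J_f,J_P\}$, uniformly over $\Theta$ and $w$,*
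$$w'(S(J)-\Sigma_u)w=O_p(T^{-1/2})\,w'\Sigma w,\qquad\|\widehat\Sigma_u(J)-\Sigma_u\|=O_p\big(s\sqrt{\log N/T}\big).$$

*Proof.* The matrix $TS(J_f)$ is Wishart with $T-K$ degrees of freedom and covariance $\Sigma_u$. This gives the first claim for $J_f$, and also $\|S(J_f)-\Sigma_u\|_{\max}\le C\sqrt{\log N/T}$ with probability tending to one.

For $K\geq1$, let $\sigma_j$ denote the $j$th singular value. Since $\sigma_{K+1}(R)\le\|U\|$, we have $\|BF(I-J_P)\|\le2\|U\|$. The two projections have equal rank, so
$$\|J_P-J_f\|=\|J_f(I-J_P)\|\le2\|U\|/\sigma_K(BF)=O_p(T^{-1/2}).$$
For any vectors $a$ and $b$,
$$|a'(S(J_P)-S(J_f))b|\le\|J_P-J_f\|(a'Sa)^{1/2}(b'Sb)^{1/2}.$$
Both bounds therefore carry over to $J_P$. With probability tending to one, thresholding removes every entry at which $\Sigma_u$ vanishes. The remaining entries, at most $s+1$ per row, have errors at most $C\sqrt{\log N/T}$. Bounding the operator norm by the maximal absolute row sum completes the proof. $\square$

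**Proof of Theorem 3.3(ii).** The error of (2.1) is
$$(S-\Sigma)-(S(J)-\Sigma_u)+(\widehat\Sigma_u(J)-\Sigma_u).$$
The rate follows from Lemma A.1 and $\|w\|^2\le C_0w'\Sigma w$. The floor follows from the same lemma and $S\succeq S(J)$. $\square$

## Appendix B. Proofs of the Lower Bounds

We plant weak correlations among a hidden group of assets, with signs aligned with a hidden portfolio. The law of the data barely changes, but the variance of that portfolio does. An accurate estimator must therefore respond to the sample correlations with a prescribed average slope, even when $\Sigma_u=I$ (Lemma B.3). A floor limits this slope.

### B.1 A planted model

Fix an admissible $B$, and let $\Pi$ be the projection on the orthogonal complement of its columns. We reveal $B$ and $F$, so the data are $F$ and the rows $x_1,\dots,x_N\in\mathbb R^T$ of $U$. Put $S_0=UU'/T$. Throughout this appendix,
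$$s\le T^{1/50},\quad m=\lfloor T^{1/15}\rfloor,\quad p=\frac{s}{4m},\quad\Lambda=T^{1/200},\quad\rho=\frac{\mu}{\sqrt T},\quad0<\mu\le c_0\sqrt{\log T},$$
where $c_0\le1/10$ is a small constant.

Draw an Erdős–Rényi graph on $\{1,\dots,m\}$ with edge probability $p$. Delete all edges that meet a vertex of degree greater than $s$, and call the result $G$. Any $j$ specified edges belong to $G$ with probability at most $p^j$. By Markov's inequality, a drawn edge survives with probability at least $1/2$. Hence the mean degree $d=(m-1)P(\{1,2\}\in G)$ lies in $[s/10,s/4]$ for large $T$.

Changing one edge of the original graph changes the number of edges $|G|$ by at most $2s+1$. The Efron–Stein inequality gives $\operatorname{var}|G|\le Cms^3$, so
$$2|G|/m=d(1+o_p(1)).\tag{B.1}$$

Independently, draw distinct indices $i_1,\dots,i_m$ uniformly from $\{1,\dots,N\}$, and independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$. Let $\Sigma_u=I+\Delta$, where
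$$\Delta_{i_ai_b}=\rho\,\varepsilon_a\varepsilon_b\,1\{\{a,b\}\in G\}$$
and all other entries vanish. Since $\|\Delta\|\le s\rho\to0$, this parameter belongs to $\Theta$ for large $T$.

Let $P$ be the joint law of the indices, signs, graph and data. Under $P_0$, the indices, signs and graph have the same law, but the data are drawn independently of them with $\Sigma_u=I$. Put $L=dP/dP_0$, and let $L_k$ be the corresponding likelihood ratio of $(x_{i_1},\dots,x_{i_k})$ alone, with $L_0=1$.

The following lemma uses the second-moment method, as in the lower bounds of Cai and Zhou (2012) and Fan, Rigollet and Wang (2015).

**Lemma B.1.** *Let $0\le k\le4$, and let $\varphi$ be a function of the data and $(i_a,\varepsilon_a)_{a\le k}$ with $|\varphi|\le1$. Then*
$$|E\varphi-E_0[\varphi L_k]|\le Cm/\sqrt N.$$

*Proof.* Let a tilde denote an independent redrawing of the graph and of the indices and signs with $a>k$. Given both drawings, $L_k$ is the $P_0$-conditional expectation of $L$ given $x_{i_1},\dots,x_{i_k}$. By the Cauchy–Schwarz inequality, the square of the left side is therefore at most
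$$E_0[(L-L_k)(\tilde L-\tilde L_k)]=E_0[L\tilde L-L_k\tilde L_k].\tag{B.2}$$
Let $k+j$ be the number of indices shared by the two drawings. By conditional independence, the case $j=0$ contributes zero. Each value $j\ge1$ has probability at most $(2m^2/N)^j$.

Given both drawings, Gaussian integration shows that $L\tilde L$ has mean $\det(I-\Delta\tilde\Delta)^{-T/2}$. The matrix $\Delta\tilde\Delta$ has rank at most $m$ and eigenvalues of modulus at most $(s\rho)^2$. Hence
$$\det(I-\Delta\tilde\Delta)^{-T/2}\le\exp\{\tfrac T2\operatorname{tr}(\Delta\tilde\Delta)+Tm(s\rho)^4\}\le2e^{\mu^2h},$$
where $h$ is the number of asset pairs joined in both graphs.

The second graph has at most $(k+j)s/2$ edges among the shared assets. Averaging over the first graph bounds the mean of $e^{\mu^2h}$ by
$$(1+pe^{\mu^2})^{(k+j)s/2}\le2^{k+j},$$
because $s^2e^{\mu^2}\le m$. Thus (B.2) is at most $\sum_{j\ge1}2^{k+j+1}(2m^2/N)^j\le Cm^2/N$. $\square$

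### B.2 The likelihood ratio of a pair

Let $\ell_\rho(x,z)$ be the likelihood ratio of $T$ standard normal pairs with correlation $\rho$ against independence. Mehler's formula gives $\ell_\rho(x,z)=\sum_{\mathbf j}\rho^{|\mathbf j|}h_{\mathbf j}(x)h_{\mathbf j}(z)$, where the $h_{\mathbf j}$ are the orthonormal Hermite polynomials on $\mathbb R^T$. Hence
$$\tfrac12(\ell_\rho-\ell_{-\rho})(x,z)=\rho\,x'z+\zeta(x,z),$$
where $\zeta$ collects the odd degrees $|\mathbf j|\ge3$. Let $Q$ and $Z$ have zero diagonals and off-diagonal entries $\frac12(\ell_\rho-\ell_{-\rho})(x_i,x_j)$ and $\zeta(x_i,x_j)$, respectively. Then
$$Q=\rho TS_0^\circ+Z.\tag{B.3}$$
Separating the linear term in this way is familiar for kernel matrices (Cheng and Singer 2013).

**Lemma B.2.** *Fix $\epsilon\in(0,1/4]$. If $c_0=c_0(\alpha,\epsilon)$ is small enough, the following hold under $P_0$.*

*(i) With probability tending to one, $L_k\le\Lambda$ for all $k\le4$ and all choices of indices, signs and graph. On this event $\|Q\|_{\max}\le\Lambda$.*

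*(ii) If $\mu\le1/2$, then $\|Z\|_F=O_p(N\mu^3)$.*

*(iii) $\|Z\|=O_p(T^\epsilon\sqrt N+NT^{-2/3})$ and $\|Q\|=o_p(N/s)$.*

*Proof.* (i) The planted $k\times k$ block has zero diagonal and entries of size at most $\rho$. Expanding the Gaussian likelihood gives
$$\log L_k\le CT(\rho^2+\rho\|S_0-I\|_{\max}).$$
The right side is at most $Cc_0\log T$ with probability tending to one.

(ii) There are at most $T^j$ Hermite polynomials of degree $j$. Hence $E_0\zeta^2\le\sum_{j\ge3}\mu^{2j}\le2\mu^6$.

(iii) For a fixed integer $q\geq2$ and large $T$,
$$E_0\ell_{\pm\rho}^q=(1-\rho^2)^{-(q-1)T/2}\big(1-(q-1)^2\rho^2\big)^{-T/2}\le e^{q^2\mu^2}.$$
Also $E_0|\rho x_1'x_2|^q\le C_q\mu^q$. Taking $q$ large and then $c_0$ small gives
$$E_0\|Z\|_{\max}^2\le C_qN^{4/q}e^{2q\mu^2}\le T^\epsilon.$$

Averaging over a uniformly random subset $\mathcal I$ of the assets shows that $E_0\|Z\|\le4\max_{\mathcal I}E_0\|Z_{\mathcal I,\mathcal I^c}\|$. Given $(x_i)_{i\in\mathcal I}$, the columns of this block are independent and centered, with a common covariance matrix $H$. Its diagonal satisfies $E_0\max_iH_{ii}\le T^\epsilon$. For $i\ne l$, orthonormality gives
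$$E_0H_{il}^2\le\sum_{j\ge3}(T\rho^4)^j\le C\mu^{12}T^{-3}.$$
Since $\|H\|\le\max_iH_{ii}+\|H^\circ\|_F$, we obtain $E_0\|H\|\le T^\epsilon+CN\mu^6T^{-3/2}$.

Theorem I of Tropp (2015) implies that independent centered matrices $A_j$, with both dimensions at most $N$, satisfy
$$E\Big\|\sum A_j\Big\|^2\le C\log^2N\Big(\Big\|\sum EA_jA_j'\Big\|+\Big\|\sum EA_j'A_j\Big\|+E\max_j\|A_j\|^2\Big).$$
Apply this conditionally, with $A_j$ containing only the $j$th column of the block. The first two terms are each at most $N\|H\|$, and the third has mean at most $NT^\epsilon$. Hence
$$E_0\|Z\|\le C\log N\,(T^{\epsilon/2}\sqrt N+N\mu^3T^{-3/4}).$$
The bound on $Q$ follows from (B.3), since $T\|S_0^\circ\|=O_p(N)$. $\square$

### B.3 The slope of an accurate estimator

Define
$$M=\Pi(\widehat\Sigma-I)\Pi,\qquad Y=\sqrt T\,M^\circ,\qquad\Gamma=\frac{\langle Y,Q\rangle}{\mu N^2}.$$

**Lemma B.3.** *Suppose that $\widehat\Sigma$ has rate $y/\sqrt T$, where $y=y_T=o(s\mu)$. Then, under $P_0$,*
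$$|\operatorname{tr}M|+\|M\|_F=O_p(Ny/\sqrt T).\tag{B.4}$$
*If also $\Gamma=O_p(1)$ under $P_0$, then $\Gamma\to1$ in $P_0$-probability.*

*Proof.* A quadratic form $\omega$ in independent standard normals or uniform signs satisfies $E\omega^4\le81(E\omega^2)^2$. By the Paley–Zygmund inequality, $\omega^2\ge E\omega^2/2$ with probability at least $1/324$. Now let the coefficients be random and independent of the normals or signs. It follows that if $\omega=O_p(a_T)$, then its conditional mean and standard deviation, given the coefficients, are also $O_p(a_T)$.

Take $z\sim\mathcal N(0,I_N)$ independent of the data. Under $P_0$,
$$z'Mz=e(\Pi z)\|\Pi z\|^2=O_p(Ny/\sqrt T).$$
Its conditional mean is $\operatorname{tr}M$ and its conditional variance is $2\|M\|_F^2$. This proves (B.4).

*Step 1: the hidden portfolio.* Under $P$, write $M=\mathcal E+\Pi\Delta\Pi$, where $\mathcal E=\Pi(\widehat\Sigma-\Sigma)\Pi$. Let $\bar\varepsilon\in\mathbb R^N$ have entries $\varepsilon_a$ at the indices $i_a$ and zeros elsewhere. The rate assumption, applied to $\Pi\bar\varepsilon$, gives $\bar\varepsilon'\mathcal E\bar\varepsilon=O_p(my/\sqrt T)$. The same holds with fresh independent signs. The first paragraph then gives $\sum_a\mathcal E_{i_ai_a}=O_p(my/\sqrt T)$.

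On the selected indices, the block of $\Pi\Delta\Pi-\Delta$ has norm at most
$$2s\rho\Big\{\sum_a(I-\Pi)_{i_ai_a}\Big\}^{1/2}=o_p(s\rho),$$
because the sum has mean $mK/N$. Together with (B.1), this yields, under $P$,
$$\frac1m\sum_{a\ne b}\varepsilon_a\varepsilon_bY_{i_ai_b}=d\mu\,(1+o_p(1)).\tag{B.5}$$

*Step 2: truncation.* Fix $D>0$; constants may now depend on $D$. Let $\mathcal A_D$ be the event on which Lemma B.2(i) holds and
$$\|Y\|_F\le DNy,\qquad\|Q\|\le N/s,\qquad|\Gamma|\le D.$$
Then $\lim_{D\to\infty}\liminf_TP_0(\mathcal A_D)=1$. Let $\mathcal A\subset\mathcal A_D$ be any event determined by the data. Put
$$\bar Y_{ij}=Y_{ij}1\{|Y_{ij}|\le m^2y\},\qquad\xi=\frac1m\sum_{a\ne b}\varepsilon_a\varepsilon_b\bar Y_{i_ai_b}.$$
By Lemma B.1 and Markov's inequality,
$$P\big(\mathcal A,\ \max_{a\ne b}|Y_{i_ai_b}|>m^2y\big)\le Cm^2\big(\Lambda m^{-4}+m/\sqrt N\big)\to0.$$
Hence (B.5) implies that
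$$\{\xi/(d\mu)-1\}1_{\mathcal A}\to0\quad\text{in }P\text{-probability}.\tag{B.6}$$
Also, on $\mathcal A$,
$$|\langle Y-\bar Y,Q\rangle|\le\Lambda\|Y\|_F^2/(m^2y)=o(\mu N^2).\tag{B.7}$$

*Step 3: the first moment.* The average of $\varepsilon_1\varepsilon_2L_2$ over the signs equals $Q_{i_1i_2}$ if $\{1,2\}\in G$, and zero otherwise. By exchangeability, Lemma B.1 and (B.7),
$$E[\xi1_{\mathcal A}]=\frac{d\,E_0[\langle\bar Y,Q\rangle1_{\mathcal A}]}{N(N-1)}+O\Big(\frac{m^4y}{\sqrt N}\Big)=d\mu\,\{E_0[\Gamma1_{\mathcal A}]+o(1)\}.\tag{B.8}$$

*Step 4: the second moment.* Expanding $\xi^2$ and applying Lemma B.1 gives
$$E[\xi^21_{\mathcal A}]\le2a_2+4m|a_3|+m^2|a_4|+Cm^7y^2/\sqrt N,$$
where
$$\begin{aligned}
a_2&=E_0[\bar Y_{i_1i_2}^2L_21_{\mathcal A}],\\
a_3&=E_0[\varepsilon_2\varepsilon_3\bar Y_{i_1i_2}\bar Y_{i_1i_3}L_31_{\mathcal A}],\\
a_4&=E_0[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\bar Y_{i_1i_2}\bar Y_{i_3i_4}L_41_{\mathcal A}].
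\end{aligned}$$
We have $m^7/\sqrt N\to0$ and $a_2\le C(1+p\Lambda)y^2\le Cy^2$. For $a_3$ and $a_4$, condition on the subgraph of $G$ induced on the first three or four vertices. A subgraph contributes zero if a vertex whose sign appears explicitly is isolated in it.

For $a_3$, only the single edge $\{2,3\}$ and the subgraphs with at least two edges remain. For the single edge, averaging over signs and summing over indices gives $\operatorname{tr}(\bar YQ\bar Y)$. For the others, use $L_3\le\Lambda$ and $\sum_{i,j,l}|Y_{ij}Y_{il}|\le N\|Y\|_F^2$. Hence
$$m|a_3|\le CmN^{-3}\big(pN/s+p^2\Lambda N\big)N^2y^2\le Cy^2(1+s^2\Lambda/m).$$

For $a_4$, only the three perfect matchings and the subgraphs with at least three edges remain. The latter contribute at most $Cp^3\Lambda y^2$. For a matching, $L_4$ factorizes. Averaging over signs and summing over distinct indices then gives either $\langle\bar Y,Q\rangle^2$ or $\operatorname{tr}(\bar YQ\bar YQ)$, minus the terms with a repeated index. Those terms total at most $4\Lambda^2N\|Y\|_F^2$ in absolute value.

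On $\mathcal A$ we have $|\langle\bar Y,Q\rangle|\le C\mu N^2$ by (B.7), and $|\operatorname{tr}(\bar YQ\bar YQ)|\le\|Q\|^2\|Y\|_F^2$. Therefore
$$m^2|a_4|\le C\big(s^2\mu^2+y^2+s^2\Lambda^2y^2/N+s^3\Lambda y^2/m\big).$$
Since $s^3\Lambda/m\to0$, we conclude that $E[\xi^21_{\mathcal A}]\le C(d\mu)^2$.

*Step 5: conclusion.* By Step 4, the variables in (B.6) are uniformly integrable, so their means tend to zero. Lemma B.1 with $k=0$ gives $P(\mathcal A)-P_0(\mathcal A)\to0$. With (B.8), this yields $E_0[(\Gamma-1)1_{\mathcal A}]\to0$. Apply this to $\mathcal A_D\cap\{\Gamma>1\}$ and to $\mathcal A_D\cap\{\Gamma\le1\}$ to obtain $E_0[|\Gamma-1|1_{\mathcal A_D}]\to0$. Finally, let $D\to\infty$. $\square$

### B.4 Proof of Theorem 3.3(i)

From now on we work under $P_0$. The floor gives $M+(1-\kappa)I\succeq0$ with probability tending to one. On that event, every symmetric matrix $A$ with zero diagonal satisfies
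$$|\langle M,A\rangle|=|\langle M+(1-\kappa)I,A\rangle|\le\|A\|\{\operatorname{tr}M+(1-\kappa)N\}.\tag{B.9}$$

Take $\epsilon=\min(\delta,1)/4$ and $\mu=c_0\sqrt{\log T}$. If the claim fails, then $y=\sqrt T\,r_T=o(s\mu)$ along a subsequence, because $\log N\le\alpha\log T$. By (B.4), $\operatorname{tr}M=o_p(N)$ along it.

Since $N/T\to\infty$, we have $T\|S_0^\circ\|\le N(1+o_p(1))$. Lemma B.2(iii) gives $\|Z\|=o_p(\rho N)$, so $\|Q\|\le\rho N(1+o_p(1))$. Applying (B.9) with $A=Q$ yields
$$|\Gamma|\le1-\kappa+o_p(1).$$
This contradicts Lemma B.3. $\square$

### B.5 Proof of Theorem 3.1

Decreasing $s$ shrinks $\Theta$, so we may assume $s\le T^{1/50}$ while keeping $s\to\infty$. Take $y=1$ and $\mu=s^{-1/2}$. By (B.3), (B.4) and Lemma B.2(ii),
$$\Gamma=\frac{T}{N^2}\langle M,S_0^\circ\rangle+O_p(\mu^2).$$
This is $O_p(1)$ because $\|S_0^\circ\|_F=O_p(N/\sqrt T)$. Lemma B.3 therefore gives
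$$\frac T{N^2}\langle M,S_0^\circ\rangle\to^p1 .\tag{B.10}$$
If $\gamma=\infty$, then (B.9) bounds the left side by $1-\kappa+o_p(1)$. Hence $\gamma<\infty$.

Now $\|M\|_F^2=O_p(N)$, and the diagonal of $S_0-I$ has Frobenius norm $O_p(1)$. Thus (B.10) gives $N^{-1}\langle M,S_0-I\rangle\to^p\gamma$.

Split the spectral decomposition as $M=M_1+M_2$, where $M_2$ carries the eigenvalues larger than $N^{1/4}$. Then $M_2\succeq0$ and $\operatorname{tr}M_2\le N^{-1/4}\|M\|_F^2=o_p(N)$. On the floor event, $M_1\succeq-(1-\kappa)I$ and $\|M_1\|\le N^{1/4}$.

Let $\lambda_i$ be the eigenvalues of $S_0$, and let $\theta_i$ be the diagonal entries of $I+M_1$ in a corresponding orthonormal eigenbasis. On the floor event $\theta_i\ge\kappa$. Since $\|S_0\|=O_p(1)$,
$$\frac1N\sum\theta_i\to^p1,\qquad\frac1N\sum\theta_i\lambda_i\to^p1+\gamma .$$
Fix $\kappa'\in(0,\kappa]$ with $\kappa'<\kappa^*$. Apply (A.1) for $\kappa'$ at the points $(x,y)=(\lambda_i,\theta_i)$ and average over $i$. The Marchenko–Pastur theorem gives
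$$\frac1N\|M_1\|_F^2\ge\frac1N\sum(\theta_i-1)^2\ge\gamma V(\kappa',\gamma)-o_p(1).$$

Let $z\sim\mathcal N(0,I_N)$ be independent of the data. Given the data, $z'M_1z$ and $z'M_2z$ are independent. The conditional variance of $\sqrt T\,z'M_1z/N$ is at least $2V(\kappa',\gamma)-o_p(1)$. By the Berry–Esseen theorem, its conditional law is within $C\|M_1\|/\|M_1\|_F=o_p(1)$ of a normal law in Kolmogorov distance.

Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Condition also on $z'M_2z$, and use $e(\Pi z)=z'Mz/\|\Pi z\|^2$ and $\|\Pi z\|^2/N\to^p1$. We obtain
$$\limsup_TP_0\big(\sqrt T|e(\Pi z)|\le c\big)\le P\big(|\mathcal N(0,2V(\kappa',\gamma))|\le c\big).$$
The probability on the left is an average over fixed portfolios, so the same bound holds for the infimum.

If $\kappa\ge\kappa^*$, let $\kappa'\uparrow\kappa^*$. By Lemma 2.1 the right side tends to zero for every $c$, which contradicts the rate $T^{-1/2}$. Hence $\kappa<\kappa^*$, and taking $\kappa'=\kappa$ completes the proof. $\square$

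## Appendix C. Proofs for the Hinge Estimator

After division by $N$, the constant term in (2.3) converges to $\operatorname{cov}(g(X),X)=0$. The coefficient of $t_T$ converges to $\operatorname{cov}(1/(1+X),X)<0$. Thus $t_T$ is well defined for large $T$, and $t_T\to0$.

### C.1 Insensitivity to the preliminary estimator

**Lemma C.1.** *For a nonrandom symmetric $\Delta$ with $\|\Delta\|\le1/2$, let $W_\Delta=(I+\Delta)^{1/2}W_0(I+\Delta)^{1/2}$ and $G_\Delta=(I+W_\Delta)^{-1}$. Uniformly over such $\Delta$ and nonrandom unit vectors $a,b$:*

*(i) $a'G_\Delta^{\,j}b=O_p(|a'b|+\|\Delta\|+T^{-1/2})$ for each fixed integer $j\ge0$;*

*(ii) $a'\{\Phi(W_\Delta)-\Phi(W_0)\}a=O_p(\|\Delta\|^2+\|\Delta\|T^{-1/2})$.*

*Proof.* We have $G_\Delta=(I+\Delta)^{-1/2}\{(I+\Delta)^{-1}+W_0\}^{-1}(I+\Delta)^{-1/2}$. Hence, in operator norm and uniformly in $W_0\succeq0$,
$$G_\Delta=G_0+G_0\Delta G_0-\tfrac12(\Delta G_0+G_0\Delta)+O(\|\Delta\|^2).\tag{C.1}$$
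Since $g_T$ is a polynomial in $1/(1+x)$ of fixed degree with bounded coefficients,
$$\Phi(W_\Delta)=\Phi(W_0)+\dot\Phi(\Delta)+O(\|\Delta\|^2).$$
Here $\dot\Phi(\Delta)$ is the traceless part of a linear combination, with bounded coefficients, of finitely many terms $G_0^j\Delta G_0^l$.

Write $W_0=\mathcal X\mathcal X'/\nu$, with $\mathcal X$ standard Gaussian. Since $\|\mathcal X'G_0\|\le\sqrt\nu/2$, the map $\mathcal X\mapsto G_0$ is $\nu^{-1/2}$-Lipschitz in operator norm. The Gaussian Poincaré inequality gives
$$\operatorname{var}(a'G_0^jb)\le C/T,\qquad\operatorname{var}(a'\dot\Phi(\Delta)a)\le C\|\Delta\|^2/T .$$
By orthogonal invariance, $EG_0^j$ is a multiple of $I$ with coefficient in $[0,1]$. With (C.1), this proves (i).

For (ii), it remains to show that $E\dot\Phi(\Delta)=0$. The matrix $W_{t\Delta}$ is the sample covariance of $\nu$ draws from $\mathcal N(0,I+t\Delta)$, and $\Phi$ is bounded. Differentiating the Gaussian density at $t=0$ gives
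$$E\dot\Phi(\Delta)=\tfrac\nu2E\big[\Phi(W_0)\langle\Delta,W_0-I\rangle\big].$$
This linear map on symmetric matrices commutes with orthogonal conjugation and takes traceless values. It therefore has the form $\Delta\mapsto c\,\{\Delta-N^{-1}(\operatorname{tr}\Delta)I\}$. Its trace as a linear map is
$$c\{N(N+1)/2-1\}=\tfrac\nu2E\langle\Phi(W_0),W_0-I\rangle=0,$$
by (2.3). Hence $c=0$. $\square$

### C.2 Proof of Theorem 3.2

It suffices to treat an arbitrary sequence of parameters and portfolios with $w'\Sigma w=1$ and $\beta=\beta(w)\to\beta_\infty\in[0,1]$. Lemma A.1, applied with sample size $T_1$, gives $\|\Omega-\Sigma_u\|=o_p(T^{-1/4})$.

Let $S_u$ be the matrix $S(J_f)$ of the second sample; it is used only in the proof. Then $nS_u$ is Wishart with $\nu$ degrees of freedom and covariance $\Sigma_u$, and it is independent of $(\Omega,S_2-S_u)$. Put
$$u=\Omega^{1/2}w,\qquad W=\Omega^{-1/2}S_2\Omega^{-1/2},\qquad I+\Delta=\frac\nu n\,\Omega^{-1/2}\Sigma_u\Omega^{-1/2}.$$
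We have $\|u\|^2=\beta(1+o_p(1))$ and $\|\Delta\|=o_p(T^{-1/4})$. We can write $\Omega^{-1/2}S_u\Omega^{-1/2}=W_\Delta$, with $W_0$ independent of $(\Omega,S_2-S_u)$. Lemma C.1 is applied conditionally on this pair.

*Step 1: the factors.* This step is vacuous if $K=0$. Write $W-W_\Delta=\Xi D\Xi'$, where $\Xi$ has $K$ orthonormal columns and $D$ is diagonal. In the second sample, $\sigma_K(RJ_f)\ge\sigma_K(BF)-\|U\|$. Hence $\|D^{-1}\|=O_p(1/N)$, and
$$\|\Xi'u\|^2\le\|D^{-1}\|\,w'S_2w=O_p(1/N).$$
Lemma C.1(i) now gives $\|\Xi'G_\Delta^{\,j}u\|=o_p(T^{-1/4})$ for each fixed $j$.

By the Woodbury identity,
$$(I+W)^{-1}=G_\Delta-G_\Delta\Xi\,(D^{-1}+\Xi'G_\Delta\Xi)^{-1}\,\Xi'G_\Delta .$$
The middle inverse has norm at most $1+\|W_\Delta\|=O_p(1)$. Expanding powers shows that $g_T(W)-g_T(W_\Delta)$ is a sum of a bounded number of terms $G_\Delta^{\,j}\Xi A\Xi'G_\Delta^{\,l}$, each with $\|A\|=O_p(1)$. Its trace is therefore $O_p(1)$, and its quadratic form in $u$ is $o_p(T^{-1/2})$. With Lemma C.1(ii), this gives
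$$u'\Phi(W)u=u'\Phi(W_0)u+o_p(T^{-1/2}).\tag{C.2}$$

*Step 2: the floor.* By Step 1 and (C.1),
$$N^{-1}\operatorname{tr}g_T(W)=N^{-1}\operatorname{tr}g_T(W_0)+o_p(1)\to^pEg(X)=0.$$
Let $\kappa_0=\inf_{x\ge0}\{x+g(x)\}>\kappa$. Then
$$\widehat\Sigma_H=\Omega^{1/2}\{W+\Phi(W)\}\Omega^{1/2}\succeq(\kappa_0-o_p(1))\,\Omega .$$
Since $\|\Omega-\Sigma_u\|=o_p(1)$, the estimator has floor $\kappa$.

*Step 3: the limit law.* Let $\tilde u=(I+\Delta)^{1/2}u$. Then $w'S_uw=\tilde u'W_0\tilde u$ and $\|\tilde u\|^2=\beta\nu/n$. The difference $\tilde u'(W_0-I)\tilde u-u'(W_0-I)u$ has conditional mean zero and conditional variance $2\|\tilde u\tilde u'-uu'\|_F^2/\nu=o_p(1/T)$. Together with (C.2), this gives
$$e(w)=A_1+A_2+o_p(T^{-1/2}),$$
where
$$A_1=w'(S_2-S_u)w-(1-\beta\nu/n),\qquad A_2=u'\{W_0-I+\Phi(W_0)\}u .$$

The variable $w'S_2w-1$ is the sum of the independent terms $A_1$ and $w'S_uw-\beta\nu/n$. After multiplication by $\sqrt T$, the sum converges to $\mathcal N(0,2)$ and the second term to $\mathcal N(0,2\beta_\infty^2)$. Dividing characteristic functions gives
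$$\sqrt TA_1\to^d\mathcal N\big(0,2(1-\beta_\infty^2)\big).$$

Let $\psi_i$ be the eigenvalues of $W_0-I+\Phi(W_0)$. They satisfy
$$\sum\psi_i=\operatorname{tr}(W_0-I)=O_p(1),\qquad\max_i|\psi_i|=O_p(1),\qquad\frac1N\sum\psi_i^2\to^p\gamma v .$$
By orthogonal invariance, given $(\Omega,A_1)$, the ratio $A_2/\|u\|^2$ has the law of $\sum\psi_iz_i^2/\sum z_i^2$, where the $z_i$ are standard normals independent of each other and of $W_0$. It is thus independent of $A_1$. Lyapunov's theorem, applied given the $\psi_i$, shows that $\sqrt TA_2/\|u\|^2\to^d\mathcal N(0,2v)$. Consequently,
$$\sqrt T\,e(w)\to^d\mathcal N\big(0,\ 2(1-\beta_\infty^2)+2v\beta_\infty^2\big).$$
Finally, $w'\widehat\Sigma_Hw\to^p1$ and $w'\Omega w\to^p\beta_\infty$. The coverage of $\widehat U_H(\tau)$ follows from Slutsky's theorem. $\square$

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

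Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. *Ann. Statist.* 38.

Fan, J., Han, F., Liu, H. and Vickers, B. (2016). Robust inference of risks of large portfolios. *J. Econometrics* 194.

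Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.

Fan, J., Liao, Y. and Shi, X. (2013). Risks of large portfolios. arXiv:1302.0926.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Ann. Statist.* 43.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* 40.

Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Rev. Financ. Stud.* 30.

Menchero, J., Wang, J. and Orr, D. J. (2012). Improving risk forecasts for optimized portfolios. *Financial Analysts Journal* 68(3).

Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.
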